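\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\title{Hiding a latent polytope with $d+o(d)$ facets from statistical algorithms via Moment-Matched Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the following problem: \emph{learn a polytope $K\subset\R^d$ from uniformly random points of $K$, which may have been perturbed.} It is a latent polytope problem in which no points are promised near the vertices. Without perturbation, a simplex can be learned in polynomial time. Goyal and Rademacher, following Frieze, Jerrum and Kannan, asked whether this is true of every polytope with $\mathrm{poly}(d)$ facets. We prove that the answer is no for all statistical query algorithms. Such an algorithm needs either more than quasi-polynomially many queries, or queries of accuracy
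\[
d^{-\Omega(\log d/(\log\log d)^3)}.
\]
The main step is to construct a polytope whose indicator function, multiplied by the exponential of an explicit quartic, has exactly the same low-order moments as the constant function. We place many copies of it along a hidden design, so that the quartics add up to a function that reveals nothing. The lower bound applies to each of the following tasks.
\begin{itemize}
\item Learning: for a polytope with $d+d^{0.01}$ facets, find any distribution whose total variation distance from the data distribution is bounded away from $1$.
\item Volume: for a polytope with $d+o(d)$ facets, estimate the volume within a factor $\exp(d^{0.99})$. The covariance matrix alone gives a factor $\exp(O(d))$.
\end{itemize}
\end{abstract}

\section{Introduction}

Many latent variable models have the same geometry. There is an unknown polytope, latent points are drawn from it, and the data are perturbed copies of these points. Bhattacharyya and Kannan \cite{BK} showed that one algorithm learns topic models, mixed membership block models and adversarial clusterings from this point of view. Their algorithm and its successors \cite{BBKWZ,BKK} assume \emph{proximate latent points}: a noticeable fraction of the latent points lies near each vertex.

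One would like to know how far a general algorithm can go without this assumption. The basic test case is the uniform distribution on the polytope, with no perturbation. In high dimension its samples are typically far from every vertex. Parallelepipeds \cite{FJK} and simplices \cite{AGR} can nevertheless be learned in polynomial time, from their moments of order at most four. Polynomially many samples determine any polytope with polynomially many facets. Frieze, Jerrum and Kannan \cite{FJK} asked which other convex bodies can be learned efficiently, and Goyal and Rademacher \cite{GR} asked specifically about polytopes with $\mathrm{poly}(d)$ facets.

We give a negative answer for algorithms that use the data through averages, that is, for statistical query algorithms. It holds when the number of facets exceeds that of a simplex by an arbitrarily small power of $d$. Even a very rough estimate of the volume is out of reach. The results are unconditional, and we prove a companion bound for low-degree polynomial tests. We do not prove hardness for arbitrary algorithms.

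\section{Latent polytopes without proximate points}

Write $U_K$ for the uniform distribution on a full-dimensional polytope $K\subset\R^d$. Given access to $U_K$, the \emph{learning problem} is to output a distribution close to $U_K$ in total variation distance $d_{TV}$. The output need not be uniform on a polytope. The \emph{volume problem} is to estimate $\vol(K)$.

The usual way to prove a statistical query lower bound is to hide a distribution whose low-order moments agree with those of a reference distribution \cite{DKS}. Two features of our problem stand in the way.

{\bf No freedom in the density.} Moments are normally matched by adjusting the density. Here the density is constant on a convex set with few facets. Only the facets can be adjusted.

{\bf Cuts leave traces.} A cut in the tail of a direction lowers the second moment in that direction. A cut on the opposite side lowers it further. We will not try to cancel all such traces. We confine them to degree four, and then make them independent of the secret.

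{\bf Notation.} $|\cdot|$ is the Euclidean norm. For a multi-index $\alpha$, $|\alpha|=\sum_l\alpha_l$ and $z^\alpha=\prod_l z_l^{\alpha_l}$. The construction has one parameter, a large integer $D$. With $C_0$ a large absolute constant, put
\begin{equation}\label{eq:par}
\kappa=C_0\ln D,\quad \beta=\kappa D,\quad s=D^{10},\quad w=e^{-\beta/4},\quad W=D^8w,\quad L=\lfloor D/100\rfloor .
\end{equation}
Let $q$ be a prime in $[e^{\beta/24},2e^{\beta/24}]$, and let $m=\lfloor q/s\rfloor$ and $r=sm\le q$. We first fix $C_0$ and then take $D$ sufficiently large. In particular,
\begin{equation}\label{eq:par2}
m\ge q^{0.9}\ge D^2,\qquad 4Wq^5\le1 .
\end{equation}
In Sections \ref{sec:tech} and \ref{sec:gadget}, the constants in $O(\cdot)$ are absolute and \emph{do not depend on $C_0$}. Since $w=D^{-C_0D/4}$, a factor $w^{1/2}$ outweighs a factor $D^{O(D)}$ once $C_0$ is large.

\section{Moment-Matched Cuts}\label{sec:cuts}

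Take $r$ independent exponential variables of mean one and divide them into $s$ groups of size $m$. Let
\begin{equation}\label{eq:z}
z_l=\sqrt m\,\big(\text{average of group } l\;-\;1\big),\qquad l=1,\dots,s,
\end{equation}
and let $\rho$ be the law of $z\in\R^s$. Define
\[
u(z)=\beta\Big(\frac{|z|^2}{s}-1\Big),\qquad p_b(u)=b+3u+9u^2\quad(b=1,2),\qquad \cB=[-D,D]^s.
\]
Note that $p_b\ge3/4$ everywhere. The next theorem is our main tool. It gives a polytope that low-degree polynomials cannot tell from the smooth weight $e^{-wp_b(u)}$. It is proved in Section \ref{sec:gadget}.

\begin{theorem}\label{thm:gadget}
For $b=1,2$ there is a polytope $P_b\subseteq\cB$, defined by at most $e^{6\kappa\beta}$ linear inequalities, such that
\[
G_b(z)=\mathbf 1_{P_b}(z)\,e^{wp_b(u(z))}-1
\]
is orthogonal in $L^2(\rho)$ to every polynomial of degree at most $D$.
\end{theorem}

On $\cB$ we have $|u|\le\beta D^2$, so $p_b(u)\le D^7$. Hence
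\begin{equation}\label{eq:Gbound}
-1\le G_b\le W\le 1 .
\end{equation}
Because the $z_l$ are averages over large subsets, the theorem makes $G_b$ almost uncorrelated with \emph{every} function of a few of the original variables.

\begin{lemma}\label{lem:few}
Let $T$ be a set of at most $\sqrt q$ of the $r$ exponential variables. Then $\|\E[G_b\mid T]\|_2\le q^{-16L}$.
\end{lemma}
\begin{proof}
Define the Laguerre polynomials $\Lambda^t_j$ by
$\sum_j\Lambda_j^t(x)y^j=(1-y)^{-t}e^{-xy/(1-y)}$.
If $X_t$ is a sum of $t$ independent exponentials, the $\Lambda_j^t(X_t)$ are a complete orthogonal system, with squared norms $(t)_j/j!$. Here $(t)_j=t(t+1)\cdots(t+j-1)$. The generating function is a product of one factor of mean one for each summand. So conditioning $\Lambda^m_j(X_m)$ on $t$ of the summands gives $\Lambda^t_j(X_t)$.

Suppose $T$ has $t_l$ variables in group $l$. Expand $G_b$ in products of Laguerre polynomials, indexed by $\alpha$. Only terms with $|\alpha|>D$ occur. Conditioning keeps the terms orthogonal and multiplies their squared norms by $\prod_l(t_l)_{\alpha_l}/(m)_{\alpha_l}$. This is a product of $|\alpha|$ factors $(t_l+i)/(m+i)\le1$, at least $D$ of which have $i<D$. It is therefore at most $((\sqrt q+D)/m)^D\le q^{-D/3}$. Finally $\|G_b\|_2\le1$ and $D/6\ge16L$.
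\end{proof}

\section{Statement of the Construction}\label{sec:constr}

Let $n$ be an integer with $rq\le n\le\exp(D^{1.1})$. We cut the simplex
\[
\Delta=\Big\{x\in\R^n: x\ge0,\ \sum_i x_i\le n\Big\}
\]
as follows. Label $rq$ of the coordinates by the pairs $(j,c)\in[r]\times\F_q$. View $[r]$ as a subset of $\F_q$, and fix a division of $[r]$ into $s$ groups of size $m$.

\begin{enumerate}
\item The \emph{secret} is a tuple $\pi=(\pi_1,\dots,\pi_r)$ of independent uniform permutations of $\F_q$.
\item Each of the $q^4$ polynomials $\psi\in\F_q[X]$ of degree at most $3$ gives a \emph{block} of coordinates
\[
S=\{(j,\pi_j(\psi(j))):j\in[r]\}.
\]
\item Let $z_S(x)\in\R^s$ be obtained from the coordinates of $x$ in $S$ by formula \eqref{eq:z}.
\item Put $K_{b,\pi}=\{x\in\Delta: z_S(x)\in P_b\text{ for every block }S\}$.
\end{enumerate}

Two distinct blocks share at most three coordinates. The polytope $K_{b,\pi}$ has at most $n+1+q^4e^{6\kappa\beta}$ facets, and changing $\pi$ only permutes its coordinates. Our final polytopes are Cartesian products of these.

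\begin{claim}\label{cl:public}
The polynomial $Q_b(x)=w\sum_S p_b(u(z_S(x)))$ does not depend on $\pi$. With $\theta=wq^4$, we have $Q_b\ge3\theta/4$, $Q_2=Q_1+\theta$, and $q^{-2}\le\theta\le q^{-1}$.
\end{claim}
\begin{proof}
Each summand is the same polynomial of degree four in the $r$ coordinates of its block. A monomial involves at most four values of $j$. As $\psi$ varies, the tuple of the $\pi_j(\psi(j))$ for these $j$ takes every value equally often, whatever $\pi$ is. The other statements follow from the definitions.
\end{proof}

\section{Main results: Informal statements}

\begin{theorem}[Informal Statement]
An algorithm that sees only averages over the data, each as accurate as a sample of size $d^{\,o(\log d/(\log\log d)^3)}$ would make it, cannot learn a polytope with $d+o(d)$ facets in quasi-polynomial time. Nor can it estimate the volume within a factor $\exp(d^{0.99})$.
\end{theorem}

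Neither the facet count nor the volume factor leaves much room. With $d+1$ facets the problem is solvable in polynomial time \cite{AGR}. For every convex body, the square root of the determinant of the covariance matrix is within a factor $e^{O(d)}$ of the volume, by the slicing theorem of Klartag and Lehec \cite{KL}.

\paragraph{Literature related to learning polytopes.}
Goyal and Rademacher \cite{GR} proved that learning a general convex body from uniform points needs $2^{\Omega(\sqrt d)}$ samples. Eldan \cite{El} proved that polynomially many points do not determine its volume. Klivans, O'Donnell and Servedio \cite{KOS} used random polytopes to prove a similar learning bound under the Gaussian distribution. These bounds are information-theoretic, so they cannot apply to polytopes with few facets.

Statistical query lower bounds for intersections of few halfspaces are known in models that give the adversary more freedom. The adversary chooses the distribution of the points in \cite{Ti,PV}, and corrupts the labels in \cite{HSSV}. Diakonikolas, Iakovidis, Kane and Ma \cite{DIKM} obtain the bound $d^{\Theta(\log(k/\varepsilon))}$ for learning $k$ halfspaces from positive examples, when the distribution of the points need only be smooth relative to a Gaussian. In our problem the polytope determines the distribution of the data completely.

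Several of our tools are borrowed. The passage from nearly orthogonal families to lower bounds follows \cite{FGRVX,DKS}, and the treatment of low-degree tests follows \cite{BBHLS}. The blocks form the polynomial design used by Nisan and Wigderson \cite{NW}. The Poisson maximum in Lemma \ref{lem:F} is the Brown--Resnick construction \cite{BR}. Topological arguments were used to solve moment equations exactly in the construction of spherical designs \cite{BRV}.

\section{Statistical algorithms and Main results}

\subsection{The model}

A \emph{query} is a measurable function $\varphi:\R^d\to[-1,1]$. An oracle of \emph{tolerance} $\tau$ for a distribution $U$ answers it with any number within $\tau$ of $\E_U\varphi$. A statistical query algorithm \cite{Ke,FGRVX} may choose its queries adaptively and at random, and may do unlimited computation between them. Tolerance $\tau$ corresponds to a sample of size about $\tau^{-2}$. Moment and tensor methods, principal components, gradient methods and averages over halfspaces all use data in this way.

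\subsection{The lower bound}

Fix constants $0<a_1<a_2\le1$. For a sufficiently small constant $c=c(a_1,a_2)>0$, put
\[
\tau=\exp\Big(-\frac{c\ln^2d}{(\ln\ln d)^3}\Big),\qquad J=d^{\,c/\ln\ln d}.
\]

\begin{theorem}\label{thm:main}
For all large $d$ there are two polytopes $K_1,K_2\subset[0,d]^d$, each with at most $d+d^{a_2}$ facets, and a group $\cG$ of permutations of the coordinates, with the following property. Choose $b\in\{1,2\}$ and $\pi\in\cG$ uniformly, and let $K=\pi K_b$. There is an oracle of tolerance $\tau$ for $U_K$ such that, for every algorithm making at most $e^J$ queries:
\begin{enumerate}
\item[(i)] If the output is a distribution $H$, then $d_{TV}(H,U_K)\ge1-\exp(-d^{a_1})$ with probability $1-o(1)$.
\item[(ii)] If the output is a number, it is within a factor $\exp(d^{a_1})$ of $\vol(K)$ with probability at most $\frac12+o(1)$.
\end{enumerate}
\end{theorem}

The algorithm is allowed to know $K_1$, $K_2$ and $\cG$. Theorem \ref{thm:main} follows from parts (a)--(c) of the next result. Part (d) is the bound for low-degree tests. It covers every polynomial of degree at most $J$ in the samples.

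\begin{theorem}\label{thm:tech}
For all large $d$ there are polytopes $K_1,K_2\subset[0,d]^d$ with at most $d+d^{a_2}$ facets, a group $\cG$ of coordinate permutations, and a distribution $\nu^*$ such that the following hold for $b=1,2$. Here $\pi,\pi'$ are independent and uniform in $\cG$.
\begin{enumerate}
\item[(a)] For every query $\varphi$, $\ \Pr_\pi\big(|\E_{U_{\pi K_b}}\varphi-\E_{\nu^*}\varphi|>\tau\big)\le e^{-2J}$.
\item[(b)] $\vol(K_1)\ge\exp(4d^{a_1})\vol(K_2)>0$.
\item[(c)] $\E_{\pi,\pi'}\vol(\pi K_b\cap\pi'K_b)\le\exp(-4d^{a_1})\vol(K_b)$.
\item[(d)] Let $N\le1/\tau$. Let $\mathcal T$ be a function of $N$ samples that is a sum of square-integrable functions, each of at most $J$ samples. The mean of $\mathcal T$ on samples from $U_{\pi K_b}$, averaged over $\pi$, differs from its mean on samples from $\nu^*$ by $o(1)$ times its standard deviation on samples from $\nu^*$.
\end{enumerate}
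\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main} from Theorem \ref{thm:tech}]
The oracle answers $\E_{\nu^*}\varphi$ when this is allowed, and gives the exact answer otherwise. Fix the coins of the algorithm. Running it on the answers $\E_{\nu^*}\varphi$ gives a fixed list of queries and a fixed output. By (a), the real run is this one with probability at least $1-e^{-J}$.

By (b), a fixed number approximates at most one of the two volumes. This proves (ii). For (i), let $h$ be the density of the absolutely continuous part of a fixed $H$, and let $f_\pi$ be the density of $U_{\pi K_b}$. By Cauchy--Schwarz and (c),
\[
\E_\pi\big[1-d_{TV}(H,U_{\pi K_b})\big]\le\int\sqrt h\;\E_\pi\sqrt{f_\pi}
\le\Big(\E_{\pi,\pi'}\int\sqrt{f_\pi f_{\pi'}}\Big)^{1/2}\le\exp(-2d^{a_1}).
\]
Now apply Markov's inequality.
\end{proof}

\section{Latent Variable Models as special cases}

\begin{corollary}
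Suppose the latent points are uniform in $K$, and each data point is generated from its latent point by a random rule that does not depend on $K$. Then Theorem \ref{thm:main} holds for queries to the distribution of the data points, even if the rule is known.
\end{corollary}
\begin{proof}
Replace a query by its conditional expectation given the latent point.
\end{proof}

This covers independent additive noise of any size. It also covers admixture models of text. The map $x\mapsto(x,\,d-\sum_ix_i)/d$ sends our polytopes into the set of distributions on $d+1$ words, and the rule may draw a document of any length from the resulting distribution.

\begin{remark}
There is no conflict with \cite{BK,BBKWZ,BKK}. We bound the number of facets and not the number of vertices, and we do not assume proximate latent points.
\end{remark}

\section{Technical Lemmas}\label{sec:tech}

Fix $b$ and write $p=p_b$. Let $M\le(s+1)^D$ be the number of multi-indices $\alpha$ on $[s]$ with $|\alpha|\le D$. Let $h(z)=(z^\alpha)_\alpha\in\R^M$ be the vector of these monomials. The \emph{typical set} is
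\[
\Omega=\{z\in\cB:|u(z)|\le1/D\}.
\]
On $\Omega$ we have $3/4\le p(u)\le3$.

\subsection{The typical set}

\begin{lemma}\label{lem:typical}
We have $\rho(\Omega^c)\le\exp(-D^{3/2})$ and $\E_\rho|h|^4\le D^{O(D)}$. The least eigenvalue of $\Gamma=\int_\Omega p(u)\,hh^T\,d\rho$ is at least $D^{-O(D)}$.
\end{lemma}
\begin{proof}
Since $-x-\ln(1-x)\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{eq:mgf}
\E e^{tz_l}\le e^{t^2}\qquad(|t|\le\sqrt m/2).
\end{equation}
This gives $\Pr(|z_l|>D)\le2e^{-D^2/4}$ and $\E|z_l|^j\le2e\,j!$. The bound on $\E|h|^4$ follows.

The variables $\min(z_l^2,D^2)$ have mean $1-O(e^{-D^2/8})$. If $z\in\cB\setminus\Omega$, their sum is at least $s/(2\beta D)$ away from its mean. By Hoeffding's inequality this has probability at most $2\exp(-D^2/(2\kappa^2))$. This proves the bound on $\rho(\Omega^c)$.

By Stirling's formula, the density of $z_l$ is at least an absolute constant on $[-1,1]$. So its orthonormal polynomial of degree $j\ge1$ has norm $O(1)$ in $L^2[-1,1]$. Expanding in Legendre polynomials shows that its coefficients have absolute sum $e^{O(j)}$. The products of these polynomials of total degree at most $D$ form an orthonormal basis, and each has coefficient sum $e^{O(D)}$. Thus a polynomial of degree at most $D$ and of norm one in $L^2(\rho)$ has a coefficient vector of length at most $\sqrt M e^{O(D)}$. Equivalently, $\E hh^T\succeq D^{-O(D)}I$. Restricting to $\Omega$ changes this matrix by at most $(\rho(\Omega^c)\E|h|^4)^{1/2}$ in norm, which is negligible. Finally, $p\ge3/4$.
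\end{proof}

\subsection{A convex function of one variable}

Let $\zeta=-\ln V$, where $V$ is exponential with mean one. This is a standard Gumbel variable.

\begin{lemma}\label{lem:f}
There is a function $f:\R\to\R$ with $|f(0)|=O(1)$, which is the maximum of $O(e^\beta)$ affine functions with slopes in $(0,4]$, such that
\[
e^u\,\E e^{f(u+\zeta/\kappa)}=p(u)+O(e^{-\beta})\qquad\text{for }|u|\le1/D .
\]
\end{lemma}
\begin{proof}
{\bf An exact solution, convex near $0$.}
The map sending $\tilde p$ to $u\mapsto\E[\tilde p(u+\zeta/\kappa)e^{-\zeta/\kappa}]$ is linear on quadratics and tends to the identity as $\kappa\to\infty$. So $p$ has a preimage $\tilde p$, and $\tilde p\to p$. The function $\Psi_0(x)=\tilde p(x)e^{-x}$ satisfies $e^u\E\Psi_0(u+\zeta/\kappa)=p(u)$.

At $0$, the function $\ln p(x)-x$ has first derivative $3/b-1\in\{2,\frac12\}$ and second derivative $18/b-9/b^2>6$. Hence there is an absolute $c_0>0$ such that, for large $\kappa$,
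\[
\tfrac14\le(\ln\Psi_0)'\le3,\qquad(\ln\Psi_0)''\ge1\qquad\text{on }I=[-c_0,c_0].
\]
Define $\Psi_1$ by letting $\ln\Psi_1$ equal $\ln\Psi_0$ on $I$ and continue along its tangents outside $I$.

{\bf Repairing the change outside $I$.}
Put $e_1(y)=(\Psi_1-\Psi_0)(-\kappa^{-1}\ln y)$ for $y>0$. If $C_0\ge100/c_0$, then $e_1$ vanishes on $[D^{-100},D^{100}]$. Both $\Psi_0$ and $\Psi_1$ are $O(e^{3|x|})$, so $e_1(y)=O(y^{1/2}+y^{-1/2})$.

Let $t=D^2$. For a polynomial $A$ of degree at most $t$, with norms taken on $[0,1]$, we use the classical inequalities of Nikolskii, Markov and Chebyshev:
\[
\|A\|_\infty\le(t+1)\|A\|_2,\qquad\|A'\|_\infty\le2t^2\|A\|_\infty,\qquad|A(y)|\le(4y)^t\|A\|_\infty\quad(y\ge1).
\]
By the last of these, the functional $\ell(A)=\int_0^\infty e_1(y)A(y)e^{-y}dy$ satisfies $|\ell(A)|=O(D^{-50})\|A\|_\infty$.

Let $y_0=1/(8(t+1)^2)$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[2y_0,1-2y_0]$ and supported in $[y_0,1-y_0]$, with $|\chi^{(i)}|=O(t^{2i})$ for $i=1,2$. The first inequality gives $\int\chi A^2\ge\frac12\|A\|_2^2$. So there is a polynomial $A_0$ of degree at most $t$ with $\int\chi A_0A=-\ell(A)$ for all such $A$. Taking $A=A_0$ gives $\|A_0\|_\infty=O(t^2D^{-50})$. The function $e_2(y)=\chi(y)A_0(y)e^y$ and its first two derivatives are therefore $O(t^6D^{-50})=O(D^{-38})$, and
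\begin{equation}\label{eq:vanish}
\int_0^\infty(e_1+e_2)(y)\,y^je^{-y}\,dy=0\qquad(0\le j\le t).
\end{equation}

Put $\Psi_2(x)=\Psi_1(x)+e_2(e^{-\kappa x})$. The added term is supported in the interior of $I$, and its $C^2$ norm is $O(\kappa^2D^{-38})=o(1)$. So $\ln\Psi_2$ is convex, is affine on each side of $I$, and has slopes in $[1/5,4]$.

{\bf The error.}
Let $X=e^{\kappa u}$, so that $|X-1|\le1/6$. Substituting $V=Xy$ gives
\[
\E(\Psi_2-\Psi_0)(u+\zeta/\kappa)=X\int_0^\infty(e_1+e_2)(y)\,e^{-y}e^{(1-X)y}\,dy .
\]
Expand $e^{(1-X)y}$ in powers of $y$. The terms of degree at most $t$ contribute nothing, by \eqref{eq:vanish}. The remaining terms have absolute sum at most $3^{-t}e^{y/2}$. So the integral is $O(3^{-t})=O(e^{-\beta})$.

Let $f$ be the maximum of the tangents to $\ln\Psi_2$ at a grid on $I$ with $O(e^\beta)$ points and spacing at most $e^{-\beta}$, including the endpoints. Then $0\le\ln\Psi_2-f\le4e^{-\beta}$ on $\R$, and the lemma follows.
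\end{proof}

\subsection{A random convex function}

\begin{lemma}\label{lem:F}
There is a random function $F$ on $\R^s$, which is a maximum of affine functions whose expected number is $O(e^{5\kappa\beta+\beta})$, such that for every $z\in\Omega$,
\[
e^{u}\,\E e^{F(z)}=p(u)+O(e^{-\beta}),\qquad\E e^{2F(z)}=O(1).
\]
Here $u=u(z)$, and an empty maximum is $-\infty$.
\end{lemma}
\begin{proof}
Let $(t_i)$ be a Poisson process on $\R$ with intensity $e^{-t}dt$. Give its points independent marks $v_i\sim N(0,(2\kappa\beta/s)I_s)$. Define
\[
F^*(z)=f\big(\kappa^{-1}\max_i(t_i+v_i\cdot z)-\beta\big).
\]
Define $F\le F^*$ in the same way, using only the points with $t_i\ge-5\kappa\beta$. Their expected number is $e^{5\kappa\beta}$. As the slopes of $f$ are positive, $F$ has the required form.

Fix $z\in\Omega$. Each $v_i\cdot z$ is $N(0,2\kappa(\beta+u))$, so the points $t_i+v_i\cdot z$ form a Poisson process with intensity $e^{\kappa(\beta+u)-t}dt$. Their maximum is distributed as $\kappa(\beta+u)+\zeta$. Thus $F^*(z)$ is distributed as $f(u+\zeta/\kappa)$. Since $f(x)\le f(0)+4\max(x,0)$ and $\Pr(\zeta>x)\le e^{-x}$, we get $\E e^{2F^*(z)}=O(1)$.

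If $F(z)\ne F^*(z)$, then either the maximum is negative or an omitted point has $t_i+v_i\cdot z\ge0$. The probability of this is at most
\[
\exp(-e^{\kappa(\beta+u)})+\int_{-\infty}^{-5\kappa\beta}e^{-t}\,e^{2t+4\kappa(\beta+u)}\,dt=O(e^{-\kappa\beta}).
\]
By Cauchy--Schwarz, $\E e^{F^*(z)}-\E e^{F(z)}=O(e^{-\beta})$. Now use Lemma \ref{lem:f}.
\end{proof}

\subsection{Random pieces}

We now define the sets to be cut from $\cB$. Put $\sigma=\sqrt{2\beta/s}$ and $\delta=(2D)^{-D}$. Let $\mathrm{He}_\alpha$ be the product of monic Hermite polynomials, so that $\E\,\mathrm{He}_\alpha(\xi+x)=x^\alpha$ for a standard Gaussian $\xi$. Let $\phi_\alpha$ be $\delta\,\mathrm{He}_\alpha$ clipped to $[-1,1]$. Since $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$, no clipping occurs on $\cB$ when $|\alpha|\le D$.

For $|\alpha|\le D$ and $\epsilon=\pm1$, a \emph{piece of type $(\alpha,\epsilon)$} is drawn as follows. Take independently a standard Gaussian $\xi\in\R^s$, a function $F$ from Lemma \ref{lem:F}, and an exponential variable $V$ of mean one. Put $Y(z)=\sigma\,\xi\cdot z+F(z)$. With probability $(1+\epsilon\phi_\alpha(\xi))/2$ the piece is
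\[
R=\{z\in\cB:Y(z)+V>3\beta\},
\]
and otherwise $R$ is empty. In either case $\cB\setminus R$ is defined by linear inequalities.

\begin{lemma}\label{lem:piece}
For a piece $R$ of type $(\alpha,\epsilon)$ and every $z\in\Omega$,
\begin{align}
\Pr(z\in R)&=\tfrac12e^{-2\beta}\Big(p(u)\big(1+\epsilon\delta(\sigma z)^\alpha\big)+O(w)\Big),\label{eq:one}\\
\E\,\rho(R\cap\Omega)^2&=O(e^{-2\beta}w^2).\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
We use $\E e^{t\sigma\xi\cdot z}=e^{t^2(\beta+u)}$. Given $Y$, the event $Y(z)+V>3\beta$ has probability $\min(1,e^{Y(z)-3\beta})$. Since $0\le x-\min(1,x)\le x^{3/2}$, dropping the minimum costs at most
\[
\E e^{\frac32(Y(z)-3\beta)}=O(e^{9\beta/4-9\beta/2})=O(e^{-2\beta}w).
\]
After a shift of the Gaussian, what remains is
\[
\tfrac12e^{-2\beta}\cdot e^u\E e^{F(z)}\cdot\big(1+\epsilon\,\E\phi_\alpha(\xi+\sigma z)\big).
\]
We have $\|\sigma z\|_\infty\le1$, so clipping requires $\|\xi\|_\infty>D-1$. By Cauchy--Schwarz it changes the last expectation by at most $D^{O(D)}(2se^{-(D-1)^2/2})^{1/2}\le w$. Without clipping, that expectation is $\delta(\sigma z)^\alpha$. With Lemma \ref{lem:F}, this proves \eqref{eq:one}.

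For $z,z'\in\Omega$, bound the smaller of $Y(z)$ and $Y(z')$ by their average:
\[
\Pr(z,z'\in R)\le e^{-3\beta}\,\E e^{(Y(z)+Y(z'))/2}
=O\big(e^{-3\beta+\sigma^2|z+z'|^2/8}\big)=O\big(e^{-5\beta/2}e^{\beta z\cdot z'/(2s)}\big).
\]
By \eqref{eq:mgf}, the mean of the last exponential over $z'\sim\rho$ is at most $\exp(\beta^2|z|^2/(4s^2))\le2$. This proves \eqref{eq:two}.
\end{proof}

\section{Proof of Correctness of the Construction}

\subsection{Idea of the Proof}

A random halfspace with a Gaussian normal and an exponential offset removes $z$ with probability nearly proportional to $e^{u(z)}$. This function has terms of every degree. Mixing different scales does not remove them, since they all have the same sign. A piece is instead a union of many strongly overlapping halfspaces. The overlaps supply negative terms, and Lemma \ref{lem:f} tunes them so that only the quadratic $p(u)$ survives.

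Removing many small pieces matches the moments approximately. Varying the numbers of pieces of each type moves the moments in every direction, by more than the error. A fixed point argument then matches them exactly.

In the simplex, each block acts like the weight $e^{-wp(u)}$, up to an error that cannot be seen without knowing many coordinates of the block. By Claim \ref{cl:public}, the product of these weights does not depend on $\pi$. After normalization it does not depend on $b$ either, although the volume does.

\subsection{Proof of Theorem \ref{thm:gadget}}\label{sec:gadget}

Put $n_0=we^{2\beta}/M\ge1$. Draw independently an ordered list of $\lfloor2n_0\rfloor+1$ pieces of each of the $2M$ types. There are at most $6we^{2\beta}$ pieces in all.

For $y\in[-1,1]^M$, let $P(y)$ be $\cB$ with the first $n_0(1+\epsilon y_\alpha)$ pieces of each type $(\alpha,\epsilon)$ removed. If this number has fractional part $t$, the last piece is removed only in part. That is, if it is nonempty we remove
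\[
\{z\in\cB:Y(z)+V-3\beta>(1-t)T\},\qquad T=\max_{\cB}(Y+V-3\beta).
\]
Almost surely the affine functions making up each $Y$ are finite in number and nonconstant. So the measure of this set varies continuously from $0$ to $\rho(R)$. Therefore
\[
\Phi(y)=\int\big(\mathbf 1_{P(y)}e^{wp(u)}-1\big)\,h\,d\rho
\]
is a continuous map from $[-1,1]^M$ to $\R^M$. We need a zero of $\Phi$.

Let $c_y(z)$, $c'_y(z)$ and $\bar c(z)$ count the pieces containing $z$ among, respectively, the fully removed pieces, the partly removed pieces, and all the pieces drawn. On $\Omega$,
\begin{equation}\label{eq:lin}
\mathbf 1_{P(y)}e^{wp(u)}-1=wp(u)-c_y+O\big(w^2+w\bar c+\bar c(\bar c-1)+c'_y\big).
\end{equation}
Summing \eqref{eq:one} over the fully removed pieces gives, on $\Omega$,
\begin{equation}\label{eq:mean}
\E c_y(z)=wp(u)\Big(1+\frac\delta M\sum_\alpha y_\alpha(\sigma z)^\alpha\Big)+O(w^2+Me^{-2\beta}).
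\end{equation}

We bound all the errors uniformly in $y$, using $|h|\le D^{O(D)}$ on $\cB$. Let $Z=\sum_R\rho(R\cap\Omega)^2$, summed over all the pieces. By \eqref{eq:two}, $\E Z=O(w^3)$.
\begin{itemize}
\item By \eqref{eq:one} and independence, $\E\bar c=O(w)$ and $\E\,\bar c(\bar c-1)\le(\E\bar c)^2=O(w^2)$ on $\Omega$.
\item For every $y$, $\int_\Omega c'_y\,d\rho\le2M\sqrt Z$.
\item The vector $\int_\Omega(c_y-\E c_y)h\,d\rho$ is a sum over the types. Each type contributes a partial sum of the independent vectors $\int_{R\cap\Omega}h\,d\rho$, centered. By Doob's maximal inequality, the largest partial sum has mean square at most $D^{O(D)}\E Z$.
\item Outside $\Omega$ the integrand of $\Phi$ has length at most $|h|$. By Lemma \ref{lem:typical} and Cauchy--Schwarz, this region contributes at most $w^2$.
\end{itemize}
Let $\Sigma$ be the diagonal matrix with entries $\sigma^{|\alpha|}$, and put $A=(w\delta/M)\,\Gamma\Sigma$. Combining these bounds with \eqref{eq:lin} and \eqref{eq:mean},
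\[
\E\sup_y|\Phi(y)+Ay|\le D^{O(D)}w^{3/2}.
\]
The expected number of inequalities used by $\cB$ and all the pieces is $O(e^{5\kappa\beta+3\beta})$. By Markov's inequality we may fix the pieces so that there are at most $e^{6\kappa\beta}$ inequalities and the supremum is at most $D^{O(D)}w^{3/2}$.

By Lemma \ref{lem:typical} and $\sigma\ge D^{-5}$, we have $\|A^{-1}\|\le D^{O(D)}/w$. Hence
\[
|y+A^{-1}\Phi(y)|\le D^{O(D)}w^{1/2}\le1
\]
when $C_0$ is large enough. The continuous map $y\mapsto y+A^{-1}\Phi(y)$ thus sends $[-1,1]^M$ into itself. By Brouwer's theorem it has a fixed point $y^*$. Then $\Phi(y^*)=0$, and we take $P_b=P(y^*)$. \qed

\subsection{Hiding the blocks}

In this subsection $x\in\R^n$ has independent exponential coordinates of mean one, and $\E$ refers to $x$. Fix $b$. Write $g_S=G_b(z_S(x))$, and write $g_\cA=\prod_{S\in\cA}g_S$ for a set $\cA$ of blocks. Put $\eta=\exp(-q^{1/5})$.

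\begin{lemma}\label{lem:hide}
For every measurable $\varphi:\R^n\to[-1,1]$, with probability at least $1-\eta$ over $\pi$,
\[
\Big|\E\Big[\varphi\cdot\Big(\prod_S(1+g_S)-1\Big)\Big]\Big|\le2q^{-L}.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:few} and \eqref{eq:Gbound}, we have the following fact.
\begin{quote}
$(*)$ If, in a product of functions $g_S$, one block shares at most $\sqrt q$ coordinates with the union of the others, then the product has mean at most $q^{-16L}$ in absolute value.
\end{quote}

{\bf Terms with many blocks.}
Order the blocks, and let $H_\pi=\sum_{1\le|\cA|<L}g_\cA$. Grouping the other terms by their first $L$ blocks,
\[
\prod_S(1+g_S)-1-H_\pi=\sum_{|\cA|=L}g_\cA\prod_{S>\max\cA}(1+g_S).
\]
The last product lies in $[0,(1+W)^{q^4}]\subseteq[0,2]$. Since $g_S\le W$, we have $|g_S|\le2W-g_S$. Distinct blocks share at most three coordinates, so $(*)$ gives
\[
\E|g_\cA|\le\E\prod_{S\in\cA}(2W-g_S)\le(2W)^L+2^Lq^{-16L}\qquad(|\cA|=L).
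\]
By \eqref{eq:par2}, the sum over $|\cA|=L$ has $L^1$ norm at most $2q^{4L}\big((2W)^L+2^Lq^{-16L}\big)\le q^{-L}$.

{\bf Terms with few blocks.}
The sum $H_\pi$ has at most $q^{4L}$ terms, so $\E H_\pi^2\le q^{8L}$. Call two secrets \emph{separated} if every block of one shares at most $q^{1/4}$ coordinates with every block of the other. For separated $\pi,\pi'$, fact $(*)$ applies to each term of $H_\pi H_{\pi'}$, because $3L+Lq^{1/4}\le\sqrt q$. So $|\E H_\pi H_{\pi'}|\le q^{-8L}$.

For independent secrets, two given blocks agree at each $j\in[r]$ independently with probability $1/q$. They agree in at least $t$ places with probability at most $\binom rtq^{-t}\le1/t!$. By a union bound over $q^8$ pairs of blocks, the secrets fail to be separated with probability at most $\exp(-q^{1/4})$.

Call $\pi$ \emph{bad} if $|\E\varphi H_\pi|>q^{-L}$, and suppose that this has probability more than $\eta$. Draw $\ell=q^{16L}$ independent secrets conditioned on being bad. They are pairwise separated with positive probability, since $\ell^2\exp(-q^{1/4})/\eta^2<1$. For such secrets and suitable signs,
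\[
\ell q^{-L}<\E\Big[\varphi\sum_i\pm H_{\pi^i}\Big]\le\Big\|\sum_i\pm H_{\pi^i}\Big\|_2\le\big(\ell q^{8L}+\ell^2q^{-8L}\big)^{1/2}=\sqrt2\,\ell q^{-4L}.
\]
This is a contradiction. So $\pi$ is bad with probability at most $\eta$.
\end{proof}

We now pass to the simplex. Let $\nu$ be the distribution on $\Delta$ with density proportional to $e^{-Q_b}$. By Claim \ref{cl:public}, it depends on neither $\pi$ nor $b$. Let $V_b=\vol(K_{b,\pi})/\vol(\Delta)$, which does not depend on $\pi$. Write $U_{b,\pi}$ for the uniform distribution on $K_{b,\pi}$, and put $\tau_0=q^{-L/2}$.

\begin{lemma}\label{lem:factor}
The following hold for $b=1,2$.
\begin{enumerate}
\item[(a)] For every query $\varphi$, $|\E_{U_{b,\pi}}\varphi-\E_\nu\varphi|\le3\tau_0$ with probability at least $1-\eta$ over $\pi$.
\item[(b)] $V_1\ge e^{\theta/2}V_2>0$.
\item[(c)] $\E_{\pi,\pi'}\vol(K_{b,\pi}\cap K_{b,\pi'})\le e^{-\theta/2}\,V_b\vol(\Delta)$.
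\item[(d)] The density of $U_{b,\pi}$ relative to $\nu$ is at most $3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Relative to the product of exponentials, $U_\Delta$ has density
\[
\omega(x)=\mathbf 1_\Delta(x)\,e^{\sum_i x_i}\,n!/n^n\le e\sqrt n.
\]
On $\Delta$ we have $\mathbf 1_{K_{b,\pi}}=e^{-Q_b}\prod_S(1+g_S)$. Apply Lemma \ref{lem:hide} to $\varphi\,\omega e^{-Q_b}/(e\sqrt n)$, which is bounded by $1$ and does not depend on $\pi$. With probability at least $1-\eta$,
\begin{equation}\label{eq:key}
\big|\E_{U_\Delta}[\varphi\,\mathbf 1_{K_{b,\pi}}]-\E_{U_\Delta}[\varphi\,e^{-Q_b}]\big|\le2e\sqrt n\,q^{-L}\le\tau_0 .
\end{equation}

Let $Z_b=\E_{U_\Delta}e^{-Q_b}$. Under $U_\Delta$, all the $z_S$ lie in $\Omega$ except with probability at most $e\sqrt n\,q^4\exp(-D^{3/2})=o(1)$. When they do, $Q_b\le3\theta$. So $Z_b=1-o(1)$. Taking $\varphi=1$ in \eqref{eq:key} gives $|V_b-Z_b|\le\tau_0$. Normalizing the two terms of \eqref{eq:key} now gives an error of at most $2\tau_0/V_b$, which proves (a). Part (b) follows from $Z_1=e^\theta Z_2$ and $\tau_0=o(\theta)$.

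For (c), fix $\pi'$ and take $\varphi=\mathbf 1_{K_{b,\pi'}}$ in \eqref{eq:key}. Since $Q_b\ge3\theta/4$, the expected fraction of $K_{b,\pi'}$ that lies in $K_{b,\pi}$ is at most $e^{-3\theta/4}+2\tau_0+\eta\le e^{-\theta/2}$.

For (d), the density equals $(Z_b/V_b)\prod_S(1+g_S)\le2Z_b/V_b\le3$.
\end{proof}

\subsection{Proof of the main theorem}

It remains to prove Theorem \ref{thm:tech}. Constants may now depend on $C_0$, $a_1$ and $a_2$.

{\bf Parameters.}
Let $\gamma=(a_2-a_1)/2$ and $k=\lceil d^{a_1+\gamma}\rceil$. Let $D$ be the largest integer with $e^{8\kappa\beta}\le d^\gamma$. Then $\ln d=\Theta(D\ln^2D)$. Consequently
\[
d\le\exp(D^{1.1}),\qquad\ln q=\Theta\Big(\frac{\ln d}{\ln\ln d}\Big),\qquad L\ln q=\Theta\Big(\frac{\ln^2d}{(\ln\ln d)^3}\Big).
\]
For small enough $c$ and large $d$ we therefore have
\begin{equation}\label{eq:final}
J\le q^{1/6},\qquad\tau\ge q^{-L/3},\qquad k\tau_0=o(\tau),\qquad k\eta\le e^{-2J},\qquad k\theta\ge kq^{-2}\ge8d^{a_1}.
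\end{equation}

Divide the $d$ coordinates into $k$ sets of nearly equal size. Each has at least $d^\gamma/3\ge rq$ elements. Carry out the construction of Section \ref{sec:constr} in each set, with the same $b$ and with independent secrets $\pi^1,\dots,\pi^k$. Let $K_b$ be the product of the $k$ polytopes when every secret is the identity. The tuples $\pi=(\pi^1,\dots,\pi^k)$ form a group $\cG$ of coordinate permutations, and $\pi K_b=\prod_iK_{b,\pi^i}$. The number of facets is at most
\[
d+k(1+q^4e^{6\kappa\beta})\le d+k\,d^{7\gamma/8}\le d+d^{a_2}.
\]
Let $\nu^*$ be the product of the $k$ distributions $\nu$.

{\bf Parts (b) and (c).}
Volumes multiply over the factors, and the secrets are independent. So these parts follow from Lemma \ref{lem:factor}(b),(c) and $k\theta/2\ge4d^{a_1}$.

{\bf Part (a).}
Replace the factors of $\nu^*$ by those of $U_{\pi K_b}$, one at a time. At step $i$, averaging $\varphi$ over the other factors gives a query on factor $i$ that does not depend on $\pi^i$. By Lemma \ref{lem:factor}(a), the step changes the mean by at most $3\tau_0$, except with probability $\eta$. Sum over $i$ and use \eqref{eq:final}.

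{\bf Part (d).}
Let $R_\pi$ be the density of $U_{\pi K_b}$ relative to $\nu^*$. The likelihood ratio of $N$ samples $x^1,\dots,x^N$ is
\[
\sum_{I\subseteq[N]}\E_\pi\prod_{i\in I}\big(R_\pi(x^i)-1\big).
\]
Under $\nu^*$ these terms are orthogonal to each other, and those with $|I|>J$ are orthogonal to $\mathcal T$. Put $X=\E_{\nu^*}[R_\pi R_{\pi'}]-1$. The term indexed by $I$ has squared norm $\E_{\pi,\pi'}X^{|I|}$. By Cauchy--Schwarz, it suffices to show that $\sum_{1\le j\le J}N^j\,\E|X|^j=o(1)$.

The number $1+X$ is a product of $k$ independent factors. By Lemma \ref{lem:factor}(d), each lies in $[0,3]$. Apply Lemma \ref{lem:factor}(a) to one third of the relative density for the second secret. It shows that each factor is within $9\tau_0$ of $1$, except with probability $\eta$. If no factor is exceptional, then $|X|\le18k\tau_0$. If exactly $l\ge1$ factors are exceptional, then $|X|\le6^l$. Hence, for $j\le J$,
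\[
\E|X|^j\le(18k\tau_0)^j+\sum_{l\ge1}(k\eta)^l6^{lj}\le(18k\tau_0)^j+2k\eta\,6^j .
\]
By \eqref{eq:final}, $Nk\tau_0=o(1)$. Also $(6N)^Jk\eta=o(1)$, because $J\ln(6N)+\ln k=o(q^{1/5})$. So the sum is $o(1)$. \qed

\section{Conclusion}

The moment methods that learn simplices and parallelepipeds have no polynomial-time extension to general polytopes with few facets, and no other statistical query method can replace them. In this model, a general algorithm for latent polytopes needs a further assumption, such as proximate latent points.

Several questions remain. Our bound is for statistical query algorithms and low-degree tests. It would be valuable to derive hardness for all algorithms from a standard assumption, such as planted clique. The factor $(\log\log d)^3$ may be an artifact of the proof. Finally, we do not control the number of vertices, and we do not know whether a polytope with both few facets and few vertices can be hidden.

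\end{document}
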